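\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of bilateral boundary finite-time stabilization of $2\times2$ linear hyperbolic systems with spatially varying coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a one-dimensional $2\times2$ linear hyperbolic system, with continuous time-independent coefficients, nonvanishing speeds of opposite signs and one actuator at each end, is stabilized in finite time in $L^2$ by an integral state feedback with continuous gains. A single contraction estimate yields the gains, the existence and uniqueness of the closed-loop solution, and its extinction at the minimal time. No kernel PDE, state transformation or comparison of the two speeds is needed. For mirror-symmetric $C^1$ speeds the feedback is that of Sun, Li and Xu. In their two other cases it shortens the stated settling time, and an explicit example shows that the gains they prescribe there can fail to stabilize.
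\end{abstract}

\section{Introduction}\label{sec1}

Boundary controllers for one-dimensional hyperbolic systems, which model channels, pipelines and transmission lines, are usually obtained from characteristics, from Lyapunov functions or by backstepping \cite{BC,HO}. They are unilateral or bilateral according to whether one or both ends of the domain are actuated.

For unilateral control of $2\times2$ linear systems, backstepping gives the settling time $T_1+T_2$, where $T_1$ and $T_2$ are the crossing times of the two families of characteristics \cite{CVKB}. Li and Rao \cite{LR} construct open-loop controls by gluing solutions of Cauchy problems in time to a solution of a Cauchy problem in space. Strecker and Aamo \cite{SA1} obtain a feedback by predicting the state and forcing it to vanish at one point. For linear systems they recover the backstepping law.

For bilateral control, Vazquez and Krstic \cite{VK} treat equal constant speeds, and Auriol and Di Meglio \cite{AD} reach the minimal time for constant speeds with a Fredholm transformation. Strecker and Aamo \cite{SA2} extend their predictive design to minimum-time bilateral control of semilinear systems. Sun, Li and Xu \cite{SLX} apply a Volterra transformation on $[-1,1]$ for variable speeds $\lambda,\mu$, assuming that $\lambda(w)-\mu(-w)$ is everywhere zero, everywhere positive or everywhere negative. Their main result \cite[Theorems 2, 4 and 5]{SLX} is finite-time stabilization in $L^2$ by integral feedback. The stated settling time is $T_1=T_2$ in the first case and $T_1+T_2$ in the others.

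Here we prove finite-time stabilization by a feedback of the same form, for all continuous positive speeds and continuous couplings, with continuous gains and settling time $\max\{T_1,T_2\}$ (Theorem~\ref{thm1}). In the first case of \cite{SLX} our gains equal theirs (Theorem~\ref{thm2}). In the other two cases we do not prove the assertion for their particular gains, because it is false in general: their closed loop can have a nonzero equilibrium.

The closest earlier work is \cite{SA1,SA2}. The principle of forcing the state to vanish at one point is taken from there, and neither that principle nor the minimal time is claimed as new. Our contribution is the proof. The predictive argument, as set out for one actuator in \cite[Sections II and III-A]{SCA}, uses a Cauchy problem in time, an ODE along a characteristic and a Cauchy problem in space, and then a kernel PDE to express the gains. Backstepping uses a kernel PDE, a target system and the inversion of a transformation. We use one integral equation instead. A discontinuous version of Bielecki's exponential weight \cite{Bi} makes it a contraction in the time and space directions at once, and Theorem~\ref{thm1} is read off from its Neumann series.

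Section~\ref{sec2} fixes the notation. Sections~\ref{sec31} and~\ref{sec32} contain the whole stabilization proof. The comparison with the gains of \cite{SLX} occupies Section~\ref{sec33} and the example of Section~\ref{sec4}. Section~\ref{sec5} concludes.

\section{System Description and Control Objective}\label{sec2}

For $w\in[-1,1]$ and $t\ge0$, consider
\begin{equation}\label{sys}
\begin{cases}
u_t+\lambda(w)u_w=a(w)u+b(w)v,\\
v_t-\mu(w)v_w=c(w)u+d(w)v,\\
u(-1,t)=U_1(t),\qquad v(1,t)=U_2(t),
\end{cases}
\end{equation}
where all coefficients are continuous and $\lambda,\mu>0$. The state $y=(u,v)$ starts from $y_0=(u_0,v_0)$ in $H=L^2(-1,1)^2$. We seek gains $k^1,k^2\in C([-1,1])^2$ such that the feedback
\begin{equation}\label{law}
U_i(t)=\int_{-1}^1k^i(z)\cdot y(z,t)\dd z,\qquad i=1,2,
\end{equation}
brings every initial state to zero in finite time. Multiplying $u$ by $\exp(-\int_0^wa/\lambda)$ and $v$ by $\exp(\int_0^wd/\mu)$ removes $a$ and $d$ and preserves the form of \eqref{sys} and \eqref{law}. We therefore take $a=d=0$.

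Define the travel times
\[
\tau_1(w)=\int_{-1}^w\frac{\mathrm dz}{\lambda(z)},\quad
\tau_2(w)=\int_w^1\frac{\mathrm dz}{\mu(z)},\quad
T_1=\tau_1(1),\quad T_2=\tau_2(-1),\quad T=\max\{T_1,T_2\},
\]
and the characteristic coordinates
\[
p=t-\tau_1(w),\qquad q=t-\tau_2(w).
\]
Square brackets denote evaluation in these coordinates. The difference $q-p$ increases with $w$ from $-T_2$ to $T_1$, so the diagonal $p=q$ corresponds to one interior point $w_0$. The map $(w,t)\mapsto(p,q)$ is a $C^1$ diffeomorphism. Its image $\Omega$ is the part of the strip $-T_2\le q-p\le T_1$ on or above the initial curve
\[
\Gamma=\{(-\tau_1(z),-\tau_2(z)):-1\le z\le1\},
\]
which is a decreasing curve from $(-T_1,0)$ to $(0,-T_2)$. For $R\ge0$ let
\[
\Omega_R=\Omega\cap\{p\le R,\ q\le R\}.
\]
These sets are compact, and $\Omega_0$ is the triangle between $\Gamma$ and the axes. The equations become
\begin{equation}\label{char}
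\partial_qu=Bv,\qquad\partial_pv=Cu,\qquad\text{where}\quad
B=\frac{\mu b}{\lambda+\mu},\quad C=\frac{\lambda c}{\lambda+\mu}.
\end{equation}

Solutions are understood along characteristics, as usual. A \emph{solution} is a pair $y$, square integrable on each $\Omega_R$, such that $u$ is absolutely continuous on almost every line $p=\mathrm{const}$, $v$ is absolutely continuous on almost every line $q=\mathrm{const}$, and \eqref{char} holds on these lines. The values at the starting points of the lines are the initial state, required to lie in $H$, and the inputs $U_1,U_2$.

\begin{remark}\label{rem1}
Solutions have the usual regularity. For $p>0$ the vertical sections of $\Omega$ have the fixed length $T_1+T_2$, so $U_1$ is locally square integrable. In the variables $(p,t)$, $u$ is its starting value, a function of $p$ alone, plus the time integral of $bv$. The same applies to $v$. The Cauchy--Schwarz inequality and the continuity of translations in $L^2$ give $y\in C([0,\infty);H)$ and
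\[
\sup_{t\le T}\|y(\cdot,t)\|_H\le\mathrm{const}\,\bigl(\|y_0\|_H+\|y\|_{L^2(\Omega_{2T})}\bigr).
\]
In particular, $y(\cdot,s+\cdot)$ is again a solution for each $s\ge0$.
\end{remark}

\section{Controller Design}\label{sec3}

We first leave the inputs free and impose the interior condition
\begin{equation}\label{target}
y[s,s]=0\qquad\text{for almost every }s>0.
\end{equation}
It says that the state vanishes at $w_0$ as soon as the inputs can reach that point. We then show that \eqref{target} is equivalent to a feedback \eqref{law}.

\subsection{The target problem}\label{sec31}

Integrate along each characteristic from $\Gamma$ if it meets $\Gamma$, and from the diagonal otherwise. To write this down, for $(p,q)=(-\tau_1(z),-\tau_2(z))\in\Gamma$ put
\[
\sigma_1(p)=q,\qquad\sigma_2(q)=p,\qquad f_1(p)=u_0(z),\qquad f_2(q)=v_0(z),
\]
and for $s>0$ put $\sigma_i(s)=s$ and $f_i(s)=0$. Let $f[p,q]=(f_1(p),f_2(q))$ and
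\[
(Ky)[p,q]=\left(\int_{\sigma_1(p)}^q(Bv)[p,q']\dd q',\ \int_{\sigma_2(q)}^p(Cu)[p',q]\dd p'\right).
\]
The solutions with initial state $y_0$ that satisfy \eqref{target} are then exactly the solutions of
\begin{equation}\label{fix}
y=f+Ky
\end{equation}
that are square integrable on each $\Omega_R$, with the right-hand side taken as the representative of $y$. On $\Omega_0$ all integrations start from $\Gamma$, so \emph{every} solution satisfies \eqref{fix} there, whatever its inputs.

\begin{lemma}\label{lem1}
For $R\ge0$ and $r\in\{1,2\}$, the operator $K$ acts on $L^r(\Omega_R)^2$, and $\|K^n\|=O(2^{-n})$.
\end{lemma}

\begin{proof}
An integration segment that ends in $\Omega_R$ lies in $\Omega_R$, so $K$ acts on functions on this set. Define
\[
\psi[p,q]=\begin{cases}p+q&\text{if }p\le0\text{ and }q\le0,\\ |p-q|&\text{otherwise.}\end{cases}
\]
For $q'$ between $\sigma_1(p)$ and $q$ we have
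\[
\psi[p,q]-\psi[p,q']\ge|q-q'|.
\]
Indeed, if $p>0$, then $q'$ lies between $p$ and $q$ and equality holds. If $p\le0$, then $q'\le q$, and $\psi[p,q']-q'$ is nondecreasing in $q'$: it equals $p$ for $q'\le0$ and $-p$ for $q'>0$.

Let $M>0$ bound $|B|$ and $|C|$, and put $\rho=e^{-4M\psi}$. Then
\[
|\rho\,(Ky)_1|[p,q]\le\int_{\mathbb R}Me^{-4M|q-q'|}\,|\rho v|[p,q']\dd q',
\]
where $\rho v$ is extended by zero outside $\Omega_R$. The convolution kernel has integral $1/2$, so Young's inequality gives $\|\rho\,(Ky)_1\|_r\le\frac12\|\rho v\|_r$. Symmetrically, $\|\rho\,(Ky)_2\|_r\le\frac12\|\rho u\|_r$. Since $\rho$ and $1/\rho$ are bounded on $\Omega_R$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem2}
For each $y_0\in H$, exactly one solution with initial state $y_0$ satisfies \eqref{target}. It vanishes for $t\ge T$, and $\sup_t\|y(\cdot,t)\|_H\le\gamma\|y_0\|_H$ with $\gamma$ independent of $y_0$.
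\end{lemma}

\begin{proof}
By Lemma~\ref{lem1}, the unique solution of \eqref{fix} in each $L^2(\Omega_R)^2$ is $y=\sum_{n\ge0}K^nf$. The function $f$ vanishes in the quadrant $\{p>0,\ q>0\}$, and an integration segment that ends in this quadrant lies in it. Hence every $K^nf$ vanishes there, and so does $y$. The quadrant contains all points with $t>T$. Remark~\ref{rem1} gives the endpoint $t=T$ and the bound.
\end{proof}

\subsection{The feedback law}\label{sec32}

The gains come from the transpose of the same series, in the manner of Riemann's classical method.

\begin{lemma}\label{lem3}
There are $k^1,k^2\in C([-1,1])^2$ such that every solution satisfies, for almost every $s>0$,
\begin{equation}\label{pred}
u[s,s]=U_1(s)-\int_{-1}^1k^1(z)\cdot y(z,s)\dd z,\qquad
v[s,s]=U_2(s)-\int_{-1}^1k^2(z)\cdot y(z,s)\dd z.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we treat only $u$. For almost every $s$, \eqref{char} gives
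\[
u[s,s]=U_1(s)+I(s),\qquad I(s)=\int_{s-T_2}^s(Bv)[s,q]\dd q.
\]
Time shifts of solutions are solutions, so it suffices to find $k^1$ such that $I(0)=-\int k^1\cdot y_0$ for every solution. The equation for $v$ gives
\[
I(0)=\int_{-T_2}^0B[0,q]f_2(q)\dd q+\iint_{\Omega_0}g\cdot y,\qquad g[p,q]=\bigl(B[0,q]\,C[p,q],\ 0\bigr).
\]
By Fubini's theorem, the transpose of $K$ on $\Omega_0$ is
\[
(K^*h)[p,q]=\left(C[p,q]\int_p^0h_2[p',q]\dd p',\ B[p,q]\int_q^0h_1[p,q']\dd q'\right),
\]
which preserves continuity. By Lemma~\ref{lem1} with $r=1$ and duality, $h=\sum_{n\ge0}(K^*)^ng$ converges uniformly. Thus $h$ is continuous and $h-K^*h=g$. As \eqref{fix} holds on $\Omega_0$,
\[
\iint_{\Omega_0}g\cdot y=\iint_{\Omega_0}h\cdot(y-Ky)=\iint_{\Omega_0}h\cdot f.
\]
Substituting $p=-\tau_1(z)$ in the term with $f_1$ and $q=-\tau_2(z)$ in the terms with $f_2$, we obtain the continuous gain $k^1=(k^{11},k^{12})$, where
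\begin{align*}
k^{11}(z)&=-\frac1{\lambda(z)}\int_{-\tau_2(z)}^0h_1[-\tau_1(z),q]\dd q,\\
k^{12}(z)&=-\frac1{\mu(z)}\left(B[0,-\tau_2(z)]+\int_{-\tau_1(z)}^0h_2[p,-\tau_2(z)]\dd p\right).\qedhere
\end{align*}
\end{proof}

The stabilization theorem now follows.

\begin{theorem}\label{thm1}
Let $\lambda,\mu,a,b,c,d\in C([-1,1])$ with $\lambda,\mu>0$. There are continuous gains $k^1,k^2$ and a constant $\gamma$ such that, for every $y_0\in H$, the closed-loop system \eqref{sys}--\eqref{law} has a unique solution. This solution belongs to $C([0,\infty);H)$ and satisfies
\[
\sup_{t\ge0}\|y(\cdot,t)\|_H\le\gamma\|y_0\|_H,\qquad y(\cdot,t)=0\quad\text{for all }t\ge\max\{T_1,T_2\}.
\]
\end{theorem}

\begin{proof}
Take the gains of Lemma~\ref{lem3}. By \eqref{pred}, a solution satisfies \eqref{law} for almost every $t$ if and only if it satisfies \eqref{target}. Apply Lemma~\ref{lem2}.
\end{proof}

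\begin{remark}\label{rem2}
No shorter time works for all $y_0$, whatever the inputs. For any solution, the equation for $v$ shows that $\sup_p|v[p,q]|$ is locally integrable in $q$. Hence $u[p,q]-f_1(p)$ is bounded uniformly on almost all lines with $p<0$. If $u_0\in L^2$ is essentially unbounded in every neighborhood of $-1$, it follows that $u(\cdot,t)\ne0$ for all $t<T_1$. The same argument applies to $v$ and $T_2$.
\end{remark}

\subsection{The case $\lambda(w)=\mu(-w)$}\label{sec33}

It remains to compare our gains with those of \cite{SLX}. From now on $a=d=0$ and $\lambda,\mu\in C^1$, as in that paper. Its kernels $L^{ij}(z,w)$ are defined on $|z|\le|w|\le1$ by
\begin{equation}\label{ker}
\begin{aligned}
\lambda(w)L^{11}_w+(\lambda(z)L^{11})_z&=-c(z)L^{12},&\qquad L^{11}(-w,w)&=0,\\
\lambda(w)L^{12}_w-(\mu(z)L^{12})_z&=-b(z)L^{11},& L^{12}(w,w)&=\tfrac{b}{\lambda+\mu}(w),\\
\mu(w)L^{21}_w-(\lambda(z)L^{21})_z&=c(z)L^{22},& L^{21}(w,w)&=-\tfrac{c}{\lambda+\mu}(w),\\
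\mu(w)L^{22}_w+(\mu(z)L^{22})_z&=b(z)L^{21},& L^{22}(-w,w)&=0.
\end{aligned}
\end{equation}
We read these equations in distributions, which covers continuous solutions along characteristics. Write $L^i=(L^{i1},L^{i2})$ and
\[
\alpha(w,t)=u(w,t)-\int_{-w}^wL^1(z,w)\cdot y(z,t)\dd z,\qquad
\beta(w,t)=v(w,t)-\int_{-w}^wL^2(z,w)\cdot y(z,t)\dd z.
\]
The feedback of \cite{SLX} is $\alpha(-1,t)=\beta(1,t)=0$, that is, \eqref{law} with the gains $-L^1(\cdot,-1)$ and $L^2(\cdot,1)$. It involves $L^1$ only on the triangle $w\le0$ and $L^2$ only on the triangle $w\ge0$. The next lemma applies to each kernel $L^i$ on each triangle separately, with no relation between the speeds.

\begin{lemma}\label{lem4}
For continuous kernels satisfying \eqref{ker}, every $C^1$ solution $y$ and every $s\ge0$,
\begin{align}
\frac{\mathrm d}{\mathrm dw}\alpha(w,s+\tau_1(w))&=\frac{\mu(-w)-\lambda(w)}{\lambda(w)}\,L^{12}(-w,w)\,v(-w,s+\tau_1(w)),\label{da}\\
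\frac{\mathrm d}{\mathrm dw}\beta(w,s+\tau_2(w))&=\frac{\lambda(-w)-\mu(w)}{\mu(w)}\,L^{21}(-w,w)\,u(-w,s+\tau_2(w)).\label{db}
\end{align}
\end{lemma}

\begin{proof}
Fix $i\in\{1,2\}$, evaluate $u$ and $v$ at $(z,s+\tau_i(w))$, and put
\[
P=L^{i1}u+L^{i2}v,\qquad Q=\tau_i'(w)\bigl(\lambda(z)L^{i1}u-\mu(z)L^{i2}v\bigr).
\]
These functions are continuous, and \eqref{sys} and \eqref{ker} give $P_w+Q_z=0$ in distributions. By Green's formula,
\[
\frac{\mathrm d}{\mathrm dw}\int_{-w}^wP\dd z=(P-Q)(w,w)+(P+Q)(-w,w).
\]
Now use the boundary conditions in \eqref{ker}. The first term is $bv/\lambda$ for $i=1$ and $-cu/\mu$ for $i=2$. These are the derivatives of $u(w,s+\tau_1(w))$ and $v(w,s+\tau_2(w))$. The second term is minus the right-hand side of \eqref{da} or \eqref{db}, respectively.
\end{proof}

\begin{theorem}\label{thm2}
Let $a=d=0$, $\lambda,\mu\in C^1$ and $\lambda(w)=\mu(-w)$ for all $w$. For any continuous solution $L$ of \eqref{ker}, the gains of Lemma~\ref{lem3} are
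\[
k^1=-L^1(\cdot,-1),\qquad k^2=L^2(\cdot,1).
\]
Hence the feedback of \cite[Theorem 2]{SLX} brings every $y_0\in H$ to zero by the time $T_1=T_2$.
\end{theorem}

\begin{proof}
Here $w_0=0$, and the right-hand sides of \eqref{da} and \eqref{db} vanish. Since $(\alpha,\beta)=(u,v)$ at $w=0$, every $C^1$ solution satisfies $\alpha(-1,s)=u[s,s]$ and $\beta(1,s)=v[s,s]$. Compare this with \eqref{pred} and let $s\to0$: the two sets of gains define the same functionals on the initial states of $C^1$ solutions.

Such states are dense in $H$. Indeed, mollify in time a solution given by Lemma~\ref{lem2}. The result is a solution that is smooth in $t$ with values in $L^2$. By \eqref{sys} it is smooth in $t$ with values in $H^1$, and by \eqref{sys} again it is $C^1$. Its initial state tends to $y_0$ as the mollifier concentrates.
\end{proof}

\section{An Explicit Example}\label{sec4}

When $\lambda(w)>\mu(-w)$, the design of \cite{SLX} assumes $b(0)=0$ and uses the same feedback formula, with the condition $L^{12}(-w,w)=0$ added to \eqref{ker}. We show that these gains need not stabilize. With $x_+=\max\{x,0\}$, take
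\[
\lambda=2,\quad\mu=1,\quad\bar u(w)=\bigl(-w-\tfrac12\bigr)_+^2,\quad b=2\bar u',\quad c(w)=\kappa w_+,\quad\kappa=\tfrac{1728}{7}.
\]
Then $b$ and $c$ are continuous, $b=0$ on $[-\frac12,1]$ and $c=0$ on $[-1,0]$. Since $2\bar u'=b$ and $c\bar u=0$, the pair $y=(\bar u,1)$ is a stationary $C^1$ solution.

On the triangles that enter the feedback, the kernels are
\begin{align*}
w\le0:&\quad L^{11}=0,& L^{12}&=\tfrac13\,b\Bigl(\frac{w+2z}3\Bigr),\\
w\ge0:&\quad L^{21}=-\tfrac13\,c\Bigl(\frac{z+2w}3\Bigr),& L^{22}&=\int_{(z-w)/2}^zb(\xi)\,L^{21}(\xi,\xi+w-z)\dd\xi.
\end{align*}
To check this, note that $L^{12}$ and $L^{22}$ vanish for $z\ge0$, because $b$ is then evaluated only on $[-\frac12,1]$. Hence $c(z)L^{12}=c(z)L^{22}=0$ and $L^{12}(-w,w)=0$, and \eqref{ker} follows by differentiation.

For $y=(\bar u,1)$, Lemma~\ref{lem4} gives $\alpha(-1,t)=\bar u(0)=0$ and
\[
\beta(1,t)=1+\int_0^1L^{21}(-w,w)\,\bar u(-w)\dd w
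=1-\frac\kappa9\int_{1/2}^1w\bigl(w-\tfrac12\bigr)^2\dd w=1-\frac{7\kappa}{1728}=0.
\]
So $(\bar u,1)$ is a nonzero equilibrium of the closed loop in \cite[Theorem 4]{SLX}. Reflecting $w$ and exchanging $u$ and $v$ gives the corresponding example for the mirror-image design in \cite[Theorem 5]{SLX}. The feedback of Theorem~\ref{thm1} brings the same state to rest by $T=2$.

\begin{remark}
The gap is in \cite[Lemma 4]{SLX}. After $\alpha$ has vanished, the target equation for $\beta$ still contains an integral of $\beta$ over $(-w,w)$, which is treated as a feedforward term. For $w>0$ it involves values downstream of $w$, and so it closes a loop.
\end{remark}

\section{Conclusion}\label{sec5}

For continuous coefficients and positive $\lambda,\mu$, bilateral stabilization of \eqref{sys} in minimal time reduces to the equation $y=f+Ky$ and one weighted estimate. The Neumann series is the closed-loop solution, its support gives the settling time, and its transpose gives the gains. These are the gains of \cite{SLX} for mirror-symmetric $C^1$ speeds, and they provide a valid replacement in the two other cases of that paper.

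\begin{thebibliography}{99}

\bibitem{BC} Bastin, G., Coron, J.-M.: Stability and Boundary Stabilization of 1-D Hyperbolic Systems. Birkh\"auser (2016)

\bibitem{HO} Hu, L., Olive, G.: Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139 (2026)

\bibitem{CVKB} Coron, J.-M., Vazquez, R., Krstic, M., Bastin, G.: Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping. SIAM J. Control Optim. \textbf{51}(3), 2005--2035 (2013)

\bibitem{LR} Li, T.-T., Rao, B.-P.: Exact boundary controllability for quasilinear hyperbolic systems. SIAM J. Control Optim. \textbf{41}(6), 1748--1755 (2003)

\bibitem{SA1} Strecker, T., Aamo, O.M.: Output feedback boundary control of $2\times2$ semilinear hyperbolic systems. Automatica \textbf{83}, 290--302 (2017)

\bibitem{VK} Vazquez, R., Krstic, M.: Bilateral boundary control of one-dimensional first- and second-order PDEs using infinite-dimensional backstepping. In: 55th IEEE Conference on Decision and Control, pp. 537--542 (2016)

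\bibitem{AD} Auriol, J., Di Meglio, F.: Two-sided boundary stabilization of two linear hyperbolic PDEs in minimum time. In: 55th IEEE Conference on Decision and Control, pp. 3118--3124 (2016)

\bibitem{SA2} Strecker, T., Aamo, O.M.: Two-sided boundary control and state estimation of $2\times2$ semilinear hyperbolic systems. In: 56th IEEE Conference on Decision and Control, pp. 2511--2518 (2017)

\bibitem{SLX} Sun, W., Li, J., Xu, L.: Bilateral boundary finite-time stabilization of $2\times2$ linear first-order hyperbolic systems with spatially varying coefficients. arXiv:2409.01649 (2024)

\bibitem{SCA} Strecker, T., Cantoni, M., Aamo, O.M.: Event-triggered boundary control of $2\times2$ semilinear hyperbolic systems. arXiv:2203.09061 (2022)

\bibitem{Bi} Bielecki, A.: Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. Bull. Acad. Polon. Sci. Cl. III \textbf{4}, 261--264 (1956)

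\end{thebibliography}

\end{document}
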